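# THE EXPONENTS FOR WHICH FINITE $\ell^p$-SUMS OF A RENORMING OF $\ell^1$ FAIL THE FIXED POINT PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real Banach space $X$ and $m\ge2$, let $F_m(X)$ be the set of $p\in[1,\infty)$ for which the $\ell^p$-sum of $m$ copies of $X$ fails the fixed point property for nonexpansive mappings. We prove that the sequences $(F_m(X))_{m\ge2}$ arising from separable spaces are exactly the increasing sequences of analytic sets. Each such sequence is realized by a renorming of $\ell^1$ which has the fixed point property and is arbitrarily close to the usual norm. In particular, either of $X\oplus_1X$ and $X\oplus_2X$ can have the property while the other fails it. None of the sums we construct contains an asymptotically isometric copy of $\ell^1$, so none has the properties AAI1, AAI2 or AAI3 of Das, Nezir and Güven.

2020 *Mathematics Subject Classification:* 47H09; 47H10; 46B03; 46B45; 03E15

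*Keywords:* nonexpansive mapping, fixed point property, renorming, direct sum, asymptotically isometric copy of $\ell^1$, analytic set

## 1. Preliminaries and Introduction

A Banach space has the fixed point property for nonexpansive mappings, abbreviated fpp(ne), if each 1-Lipschitz self-map of each of its nonempty closed bounded convex subsets fixes a point.

In spaces isomorphic to $\ell^1$ this property depends delicately on the norm. Dowling and Lennard [9] showed that an asymptotically isometric (ai) copy of $\ell^1$ rules it out. Dowling, Johnson, Lennard and Turett [8] renormed $\ell^1$ so as to exclude such copies, and Lin [17] proved that one of their norms has fpp(ne). Domínguez Benavides, Japón and Lin [7] have extended Lin's theorem to a large class of nonreflexive spaces. Recent preprints also establish fpp(ne) for all reflexive spaces [18] and for a renorming of $c_0$ [3].

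Das, Nezir and Güven [6] looked for further tests for the failure of fpp(ne). They modified the inequalities defining an ai copy by combining the $\ell^1$-norm with a second, weaker lattice norm. Their property AAI2 uses the sum of the two norms, while AAI1 and AAI3 use the square root of the sum of their squares. They found that the choice is immaterial: all three properties amount to containing an ai copy of $\ell^1$.

We ask how far this independence of the way two norms are combined extends to fpp(ne) itself. For $1\le p<\infty$, let $X_p^m$ denote $X^m$ with the norm $(\sum_i\|x^i\|^p)^{1/p}$, and put
$$F_m(X)=\{p\in[1,\infty): X^m_p\text{ fails fpp(ne)}\}.$$
Fixed points in direct sums have been studied since the work of Belluce, Kirk and Steiner [4]. Landes [14, 15] proved that normal structure passes to finite $\ell^p$-sums for $p>1$, but not for $p=1$. Prus and Wiśnicki [19] and Wiśnicki [20] gave sufficient conditions for a direct sum to have the weak fixed point property. The work closest to ours is that of Dowling, Lin and Turett [10] on fpp(ne) in direct sums of renormings of $\ell^1$. We know of no earlier example in which fpp(ne) of a finite $\ell^p$-sum depends on $p\in[1,\infty)$.

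We show that this dependence can be as irregular as separability allows. For separable $X$, the sets $F_m(X)$ are analytic and increase with $m$. There is no other restriction, even for norms close to the usual norm of $\ell^1$. Recall that a set is analytic if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Borel sets and their projections are analytic [13].

Scalars are real throughout. We write $\|\cdot\|_1$ for the usual norm of $\ell^1$ and $x^\pm=\max\{\pm x,0\}$. The following notion and results will be used in the last subsection.

**Definition 1.** A sequence $(x_n)$ spans an *ai copy of $\ell^1$* if, for some null sequence $(\varepsilon_n)$ in $(0,1)$ and all $a\in\ell^1$,
$$\sum_n(1-\varepsilon_n)|a_n|\le\Big\|\sum_na_nx_n\Big\|\le\sum_n|a_n|.$$

**Theorem 1.** [9] *No Banach space with fpp(ne) contains an ai copy of $\ell^1$.*

**Theorem 2.** [6] *Each of AAI1, AAI2 and AAI3 is equivalent to containing an ai copy of $\ell^1$.*

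## 2. Renormings of $\ell^1$ and Their Finite Sums

Our main result is the following.

**Theorem 3.** *Let $A_2,A_3,\dots$ be subsets of $[1,\infty)$. The following are equivalent.*

1. *The sets $A_m$ are analytic and $A_2\subseteq A_3\subseteq\cdots$.*
2. *There is a separable Banach space $X$ with $F_m(X)=A_m$ for all $m\ge2$.*
3. *For every $\varepsilon>0$ there is a norm $N$ on $\ell^1$ with $\|\cdot\|_1\le N\le(1+\varepsilon)\|\cdot\|_1$ such that $X=(\ell^1,N)$ has fpp(ne) and $F_m(X)=A_m$ for all $m\ge2$.*

We deduce it from an exact criterion for a class of norms, which we now define.

Let $\mathcal T$ be the set of nonempty finite sequences of zeros and ones, and identify $\ell^1$ with $\ell^1(\mathcal T)$. The *level* $|\nu|$ of $\nu\in\mathcal T$ is its length. A *branch* is a point $b$ of the compact space $\{0,1\}^{\mathbb N}$, identified with the set of its initial segments $b|n$. Put $\Sigma h=\sum_\nu h_\nu$, and let $S_\nu h$ be the sum of $h$ over the initial segments of $\nu$, including $\nu$ itself.

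Let $\mathcal P_r\subset\{-1,1\}^{\mathbb N}$ be the compact set of sequences with at most $r$ changes of sign. Define
$$V_r(h)=\max_{\phi\in\mathcal P_r}\sum_\nu\phi_{|\nu|}h_\nu,\qquad U_t(h)=(2-t^2)\|h\|_1+2tV_2(h)\quad(0\le t\le1),$$
$$L(h)=\sup_{\nu}\gamma_{|\nu|}\Big(|S_\nu h|+\sum_{|\nu'|>|\nu|}|h_{\nu'}|\Big),\qquad \gamma_n=\frac n{n+1}.$$
Note that $V_0(h)=|\Sigma h|$. Without the term $|S_\nu h|$, the expression $L$ is of the kind used in [8, 17].

**Definition 2.** *Admissible data* consist of:

- a number $0<\eta\le1/14$;
- pairwise disjoint open intervals $I_j\subset(\frac12,1)$ and points $t_j\in I_j$, for $j\in\mathbb N$;
- functions $\theta:\mathcal T\to[0,1]$ and $\lambda_j:\mathcal T\to[-1,1]$ such that, for each branch $b$, the limits $\theta(b)=\lim_n\theta(b|n)$ and $\lambda_j(b)=\lim_n\lambda_j(b|n)$ exist, the latter uniformly in $j$.

**Definition 3.** Given admissible data, let $K=[0,1]\setminus\bigcup_jI_j$ and
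$$D_j(h)=\min_{\phi\in\mathcal P_4}\sum_\nu\big(1+\lambda_j(\nu)\mathbf 1_{\{|\nu|\le j\}}\big)(\phi_{|\nu|}h_\nu)^-,$$
$$W_j=U_{t_j}-D_j,\qquad B=\sup_{t\in K}U_t,\qquad M=\max\{B,\sup_jW_j\}.$$
The *associated space* is $X=(\ell^1,N)$, where
$$N(h)=\|h\|_1+\eta\big[V_0(h)+L(h)+M(h)+(V_0+V_2)(\theta h)\big].$$
For scalars $\vartheta,t\in[0,1]$ we also put $\kappa(\vartheta,t)=2+2\eta(3+t^2+\vartheta t)$.

**Theorem 4.** *Let $X$ be associated with admissible data, let $m\ge1$ and let $1\le p<\infty$. Then $X_p^m$ fails fpp(ne) if and only if there are branches $b_1,\dots,b_m$ and numbers $c_1,\dots,c_m\ge0$, not all zero, such that*
$$\limsup_{j\to\infty}\ \sum_{i=1}^mc_i^p\,\kappa(\theta(b_i),t_j)^{p-1}\lambda_j(b_i)\le0.\tag{2.1}$$

The idea is as follows. The term $L$ forces a fixed point free mapping to push mass along one branch in each summand. When mass passes level $j$, the seminorm $W_j$ can change by an amount proportional to $\lambda_j$. Condition (2.1) says that increases in some summands are paid for by decreases in others.

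### 2.1. Elementary properties of the norm

A *family* is a bounded indexed set $h=(h_\alpha)$ together with an ultrafilter on the index set, along which limits are taken. We write $h^\circ$ for its coordinatewise limit and put $\tilde h=h-h^\circ$. The family is *null* if $h^\circ=0$. When there are several indices we take iterated limits, the last index first. This is again a limit along an ultrafilter. On $\mathbb N$ we fix a free ultrafilter $\mathcal U$.

Let $D=\frac12(\|\cdot\|_1-V_4)$, which is $D_j$ with $\lambda_j$ replaced by $0$. Put
$$M_*=\max\{B,\sup_j(U_{t_j}-D)\},\qquad N_*(h)=(1+\eta)\|h\|_1+\eta\big[M_*(h)+(V_0+V_2)(\theta h)\big].$$

**Lemma 1.**

(a) *The function $N-\|\cdot\|_1$ is a seminorm bounded by $7\eta\|\cdot\|_1\le\frac12\|\cdot\|_1$, and $N_*$ is a norm.*

(b) *Let $h\ne0$ and $\xi=V_2(h)/\|h\|_1$. If $\xi\notin I_j$, then $U_{t_j}(h)\le B(h)$. If $\xi\in I_j$, then*
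$$(2+\xi^2-|I_j|^2)\|h\|_1\le B(h)\le M(h)\le(2+\xi^2)\|h\|_1.$$

(c) *For a null family, $\lim L(h)=\lim\|h\|_1$ and $\lim N(h)=\lim\,(N_*(h)+\eta|\Sigma h|)$. For every family,*
$$\lim N(h)\ge\tfrac12\|h^\circ\|_1+\lim N(\tilde h).$$

*Proof.* We have
$$U_t(h)=\big(2+\xi^2-(\xi-t)^2\big)\|h\|_1.\tag{2.2}$$
This gives (b), because the endpoints of $I_j$ lie in $K$. It also gives $M\le3\|\cdot\|_1$.

For $0\le a\le2$, the function $x\mapsto(2-t^2)|x|-ax^-$ is sublinear. Hence $W_j$ and $U_{t_j}-D$ are suprema of sublinear functions. They are also even, and (a) follows.

If $h$ vanishes on the first $n$ levels, then $\gamma_n\|h\|_1\le L(h)\le\|h\|_1$ and $D_j(h)=D(h)$ for $j\le n$. By (b) and (2.2),
$$|M(h)-M_*(h)|\le\sup_{j>n}|I_j|^2\,\|h\|_1.$$
Since levels are finite and $|I_j|\to0$, the assertions about null families follow. The last inequality follows from (a) and the identity $\lim\|h\|_1=\|h^\circ\|_1+\lim\|\tilde h\|_1$. □

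### 2.2. Condition (2.1) implies failure of fpp(ne)

Assume (2.1). After discarding summands and rescaling, we may suppose that all $c_i>0$ and $\sum c_i^p=1$. For $u\in\ell^1(\mathbb N)$ put
$$\iota_iu=\sum_nu_ne_{b_i|n},\qquad |||u|||=\Big(\sum_ic_i^pN(\iota_iu)^p\Big)^{1/p}.$$
The space $(\ell^1(\mathbb N),|||\cdot|||)$ embeds isometrically in $X_p^m$, so it suffices to show that it fails fpp(ne). Let
$$R_ku=\Big(\sum_{n\le k}u_n\Big)e_k+\sum_{n>k}u_ne_n.$$

**Lemma 2.** *There are a constant $\Gamma$ and a sequence $\delta_n\downarrow0$ such that, whenever $\zeta\ge0$ and $|\Sigma u|\le\zeta\|R_ku\|_1$,*
$$|||R_ku|||\le|||u|||+\sum_n\delta_n|u_n|+\Gamma\zeta\sum_{n<k}|u_n|.$$

*Proof.* In $N(\iota_iu)$, replace $\theta$ and $\lambda_j$ by the constants $\theta(b_i)$ and $\lambda_j(b_i)$. By Definition 2, this changes the norms of both $u$ and $R_ku$ by at most $\sum\delta'_n|u_n|$, for a fixed sequence $\delta'_n\downarrow0$. We may therefore work with the resulting norms $N_i$, and we redefine $|||\cdot|||$ accordingly within this proof. Denote their ingredients by $M_i$ and $W_{ij}$, and put $g=R_ku$. We may assume $g\neq0$.

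A pattern $\phi$ can be made equal to $\phi_k$ on $[1,k]$ without adding sign changes. Hence $R_k$ does not increase $\|\cdot\|_1$, $V_r$ or $B$. By the sublinearity used in Lemma 1, it does not increase $W_{ij}$ when $j\ge k$. Nor does it increase
$$L(\iota_iu)=\sup_{n\ge1,\ 0\le n'\le n}\gamma_n\Big(\Big|\sum_{l\le n'}u_l\Big|+\sum_{l>n}|u_l|\Big).$$
Indeed, the terms with $n\ge k$ do not increase. Those with $n<k$ become at most $\gamma_k\|g\|_1$, which is the term $n'=n=k$ for $u$.

Let $\xi=V_2(g)/\|g\|_1$. By Lemma 1(b), we have $N_i(g)\le N_i(u)$ for all $i$, except possibly in the following case: $\xi\in I_j$ for some $j<k$, and
$$M_i(g)=U_{t_j}(g)-D(g)\quad\text{for every }i.$$
In that case choose $\phi\in\mathcal P_4$ which attains $D(g)$ and is constant on $[1,k]$. Put $H=\sum_{n\le j}(\phi_nu_n)^-$. Sublinearity gives
$$M_i(g)\le U_{t_j}(u)-\sum_n(\phi_nu_n)^-\le W_{ij}(u)+\lambda_j(b_i)H.$$
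Thus $N_i(g)\le N_i(u)+\eta\lambda_j(b_i)H$. Multiply by $c_i\big(c_iN_i(g)/|||g|||\big)^{p-1}$, sum over $i$ and use Hölder's inequality. With $\kappa_i=2N_i(g)/\|g\|_1\in[2,3]$, we get
$$|||g|||\le|||u|||+\eta H\Big(\frac{\|g\|_1}{2|||g|||}\Big)^{p-1}\sum_ic_i^p\kappa_i^{p-1}\lambda_j(b_i).$$

We have $V_0(g)\le\zeta\|g\|_1$ and $L(\iota_ig)\ge\gamma_j\|g\|_1$. Together with Lemma 1(b), this gives
$$\kappa_i=\kappa(\theta(b_i),t_j)+O(\zeta+1/j+|I_j|).$$
By (2.1), it follows that $|||g|||\le|||u|||+(\beta_j+\Gamma\zeta)H$ for a constant $\Gamma$ and a sequence $\beta_j\downarrow0$, both independent of $u$ and $k$. Finally, $\beta_jH\le\sum_n\beta_n|u_n|$ and $H\le\sum_{n<k}|u_n|$. □

We now absorb the errors by rescaling the basis vectors, as in [9], and average the resulting projections. Such averages are familiar from [11]; see also [1, 2].

Choose $q\in(0,1)$ with $\frac13(1-q)-2\Gamma q\ge\frac14$. Then choose $n_1<n_2<\cdots$ with $\delta_{n_l}\le2^{-l}q^l/8$. Put $x_l=(1+q^l)e_{n_l}$ and
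$$C=\Big\{\sum_la_lx_l:a_l\ge0,\ \sum_la_l=1\Big\}.$$
Define linear maps on the closed span of the $x_l$ by $T_kx_l=x_{\max\{k,l\}}$ and $T=\sum_k2^{-k}T_k$.

The set $C$ is closed, bounded, convex and $T$-invariant. If $a_l$ is the first nonzero coefficient of a point of $C$, then $T$ multiplies that coefficient by $1-2^{-l}$. So $T$ has no fixed point in $C$.

To see that $T$ is nonexpansive on $C$, let $u=\sum a_lx_l\ne0$ with $\sum a_l=0$. Fix $k$ and put $u'=\sum a_l(1+q^{\max\{k,l\}})e_{n_l}$. Then $T_ku=R_{n_k}u'$ and $|\Sigma u'|\le q^k\|T_ku\|_1$. Moreover,
$$\|u\|_1-\|u'\|_1=\|u-u'\|_1=\sum_{l<k}(q^l-q^k)|a_l|=:G.$$
Lemma 1(a) gives
$$N(\iota_iu')\le N(\iota_iu)-\frac G2\le\Big(1-\frac G{3\|u\|_1}\Big)N(\iota_iu),$$
so $|||u'|||\le|||u|||-G/3$. Applying Lemma 2 to $u'$, we obtain
$$|||T_ku|||\le|||u|||-\frac14\sum_{l<k}q^l|a_l|+2\sum_l\delta_{n_l}|a_l|.$$
Averaging with the weights $2^{-k}$ yields $|||Tu|||\le|||u|||$. This proves one half of Theorem 4.

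### 2.3. Failure of fpp(ne) implies condition (2.1)

Let $T$ be a fixed point free nonexpansive self-map of a nonempty closed bounded convex set $C\subset X_p^m$. In this subsection $\|\cdot\|$ is the norm of $X_p^m$, and a superscript $i$ denotes the $i$-th component.

A family $P$ in $C$ is *almost fixed* if $\lim\|TP-P\|=0$. A *Lyapunov function* is a bounded convex function $\Pi:C\to\mathbb R$ with $\Pi\circ T\le\Pi$. For a family $z$ in $C$ we write $\Pi(z)=\lim\Pi(z_\alpha)$. If $Q$ is almost fixed, then $\tau_Q(x)=\lim_\beta\|x-Q_\beta\|$ is a Lyapunov function.

Let $J_nx$ be the unique solution $u\in C$ of $u=\frac1nx+(1-\frac1n)Tu$. This equation shows that $J_n$ is nonexpansive and that
$$\|J_nx-TJ_nx\|\le\frac{\operatorname{diam}C}n,\qquad\|J_nx-x\|\le n\|Tx-x\|,\qquad\Pi(J_nx)\le\Pi(x)$$
for every Lyapunov function $\Pi$. For a family $z$ in $C$, let $Jz=(J_nz_\alpha)$, with limit $\lim_{n\to\mathcal U}\lim_\alpha$. The family $Jz$ is almost fixed.

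For families $P,Q$ in $C$, define
$$\Phi_i(P,Q)=\lim_\alpha\lim_\beta N_*(\tilde P^i_\alpha-\tilde Q^i_\beta),\qquad\Phi=\Big(\sum_i\Phi_i^p\Big)^{1/p}.$$
By Lemma 1(c), $\Phi(P,P)=\lim_\alpha\lim_\beta\|P_\alpha-P_\beta\|$ and
$$\lim_\alpha\lim_\beta N(P^i_\alpha-Q^i_\beta)\ge\Phi_i(P,Q)+\tfrac12\|(P^\circ-Q^\circ)^i\|_1+\eta\big|\lim\Sigma\tilde P^i-\lim\Sigma\tilde Q^i\big|.\tag{2.3}$$

**Lemma 3.**

(a) *Each $\Phi_i$ is symmetric.*

(b) *Let $P^{(k)}$ be families in $C$ whose coordinatewise limits converge in norm along $\mathcal U$. Let $P$ be their union, with limit $\lim_{k\to\mathcal U}\lim_\alpha$. Then $\Phi(P,P)=\lim_k\Phi(P^{(k)},P^{(k)})$, and $\Phi(Q,P)=\lim_k\Phi(Q,P^{(k)})$ for every family $Q$ in $C$.*

(c) *If $P$ and $Q$ are almost fixed, there is an almost fixed family $Z$ such that $\Phi(Z,Z)\le\Phi(P,Q)$ and $2\Pi(Z)\le\Pi(P)+\Pi(Q)$ for every Lyapunov function $\Pi$.*

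*Proof.* For $\sigma=\pm1$, let $V_r^\sigma(h)$ be the supremum of
$$\sigma\sum_{k=0}^r(-1)^k\sum_{|\nu|\in E_k}h_\nu$$
over the partitions of $\mathbb N$ into successive, possibly empty, intervals $E_0,\dots,E_r$. If $u$ is supported on earlier levels than $v$, then
$$V_r(u-v)=\max_{\sigma=\pm1,\ 0\le a\le r}\Big[V_a^\sigma(u)+V_{r-a}^{-(-1)^a\sigma}(v)\Big].$$
For even $r$, the right side is symmetric in $u$ and $v$.

Call the finite list of limits of $\|\tilde P^i\|_1$, $V_a^\sigma(\tilde P^i)$ and $V_a^\sigma(\theta\tilde P^i)$, for $a\le4$ and all $i,\sigma$, the *profile* of $P$. The last formula shows that $\Phi_i(P,Q)$ is a continuous symmetric function of the two profiles. This proves (a). It also proves (b), since there the profile of $P$ is the limit of the profiles of the $P^{(k)}$.

For (c), let $z=\frac12(P_\alpha+Q_\beta)$ and $Z=Jz$. The inequality for $\Pi$ is immediate. The difference of two copies of $z$ is
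$$\tfrac12(\tilde P_\alpha-\tilde Q_{\beta'})+\tfrac12(\tilde Q_\beta-\tilde P_{\alpha'}).$$
By (a), for every $n$,
$$\Phi(J_nz,J_nz)\le\Phi(z,z)\le\Phi(P,Q).$$

For fixed $n$, both $\lim\|J_nz-P\|$ and $\lim\|J_nz-Q\|$ are at most $\frac12\lim\|P-Q\|$. Since $p<\infty$, the triangle inequality for $P,J_nz,Q$ is asymptotically an equality for $N$ in each component. By Lemma 1(a), the same holds for $\|\cdot\|_1$. Therefore $(J_nz)^\circ$ lies coordinatewise between $P^\circ$ and $Q^\circ$. The set of such vectors is norm compact, so (b) applies and gives $\Phi(Z,Z)\le\Phi(P,Q)$. □

The use of metric midpoints in (c) goes back to Maurey and Lin; see [12, 16]. The next lemma replaces the Goebel–Karlovitz lemma [12], which requires weak compactness. Its proof follows the scheme of the Borwein–Preiss variational principle [5].

**Lemma 4.** *There are an almost fixed family $y$ and a Lyapunov function $\Pi$ such that, for every almost fixed family $P$,*
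$$\Phi(P,y)+\Pi(P)\ge\Phi(y,y)+\Pi(y).$$

*Proof.* Put $\varepsilon_k=2^{-k(p+1)}$ and $\Pi_1=0$. Given $\Pi_k$, choose $y^{(k)}$ which minimizes $\Phi(P,P)+2\Pi_k(P)$ to within $\varepsilon_k$ among almost fixed families. Then put
$$\Theta_k=\tau_{y^{(k)}}+\Pi_k,\qquad\Pi_{k+1}=\Pi_k+2^{-k}\Theta_k.$$
The functions $\Pi_k$ converge uniformly to a Lyapunov function $\Pi$. By Lemma 3(c), every almost fixed $P$ satisfies
$$\Phi(P,y^{(k)})+\Pi_k(P)\ge\Phi(y^{(k)},y^{(k)})+\Pi_k(y^{(k)})-\varepsilon_k=\Theta_k(y^{(k)})-\varepsilon_k.\tag{2.4}$$

Comparing the choices of $y^{(k)}$ and $y^{(k+1)}$ gives $\Theta_k(y^{(k+1)})\le\Theta_k(y^{(k)})+2^k\varepsilon_k$. With (2.4), this yields
$$\tau_{y^{(k)}}(y^{(k+1)})-\Phi(y^{(k+1)},y^{(k)})\le(2^k+1)\varepsilon_k.$$
By (2.3) and the inequality $(a+b)^p\ge a^p+b^p$, the coordinatewise limits of $y^{(k)}$ and $y^{(k+1)}$ are at distance $O(2^{-k})$. Let $y$ be the union of the $y^{(k)}$, and pass to the limit in (2.4) using Lemma 3(b). □

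Translate $C$ so that $y^\circ=0$, and write
$$c_i=\lim\|y^i\|_1,\quad d_i=\Phi_i(y,y),\quad d=\Phi(y,y),\quad\tau=\tau_y,\quad\Theta=\tau+\Pi-d-\Pi(y).$$
Then $\Theta$ is a Lyapunov function with $\Theta(y)=0$.

Call $i$ *active* if $c_i>0$. Some index is active, since otherwise $y$ would converge in norm to a fixed point. For active $i$ put $\omega_i=(d_i/d)^{p-1}>0$. Sums involving $\omega_i$ run over active indices. Thus $\sum\omega_id_i=d$ and $\sum\omega_iN(x^i)\le\|x\|$. From now on, constants implicit in $O(\cdot)$ depend only on the objects fixed so far.

Let $z$ be a family in $C$ and let $P=Jz$. By (2.3) and Lemma 4,
$$0\le\tau(P)-\Phi(P,y)\le\Theta(P)\le\Theta(z).$$
Since $\Phi_i(P,y)\ge c_i$, taking $p$-th powers in (2.3) gives
$$\Theta(z)\ge0,\qquad\|(P^\circ)^i\|_1+\big|\lim\Sigma P^i-\lim\Sigma y^i\big|=O(\Theta(z))\quad(i\text{ active}).\tag{2.5}$$

**Lemma 5.** *For each active $i$ there is a branch $b_i$ with $\lim\big|\sum_{\nu\in b_i}y^i_\nu\big|=c_i$.*

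*Proof.* We move $y$ slightly towards a point of $C$, as in Lin's argument [17]. Fix $x\in C$, and put $z_s=(1-s)y+sx$ and $S^*(h)=\sup_\nu|S_\nu h|$. For active $i$,
$$\lim_\alpha\lim_\beta L(z^i_{s,\alpha}-y^i_\beta)\le(2-s)c_i+sS^*(x^i)+o(s)\qquad(s\downarrow0).$$
To see this, fix $n$. The terms of $L$ with $|\nu|\le n$ contribute at most $\gamma_n((2-s)c_i+s\|x^i\|_1)$, which is below $(2-s)c_i$ for small $s$. The other terms contribute at most $(2-s)c_i+sS^*(x^i)+s\sum_{|\nu|>n}|x^i_\nu|$.

Let $f_i(x)=\lim_\beta(N-\eta L)(x^i-y^i_\beta)$. This function is convex, and $f_i(y)=d_i-2\eta c_i$. Divide the inequality $\Theta(z_s)\ge0$ by $s$, use the convexity of $f_i$ and $\Pi$, and let $s\downarrow0$. We obtain
$$0\le\sum_i\omega_i\Big[f_i(x)-f_i(y)+\eta\big(S^*(x^i)-c_i\big)\Big]+\sum_{i\text{ inactive}}N(x^i)+\Pi(x)-\Pi(y).$$
Now put $x=\frac12(y_\alpha+y_\beta)$ and take limits. By convexity and $S^*\le\|\cdot\|_1$,
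$$\lim_\alpha\lim_\beta S^*(y^i_\alpha+y^i_\beta)=2c_i\qquad(i\text{ active}).$$

It follows that $y^i_\alpha$ asymptotically has a single sign and is carried by a branch $b_\alpha$. It also follows that some branches $b_{\alpha\beta}$ asymptotically carry both $y_\alpha^i$ and $y_\beta^i$. Let $b_i=\lim_\beta b_\beta$.

For almost all $\alpha$, the set $b_{\alpha\beta}\cap b_\beta$ carries a positive limiting mass of the null family $(y^i_\beta)_\beta$. These two branches therefore agree up to levels tending to infinity, so $\lim_\beta b_{\alpha\beta}=b_i$. The mass of the fixed vector $y^i_\alpha$ on a branch depends continuously on the branch. Hence $b_i$ asymptotically carries $y^i_\alpha$. □

After changing the signs of some components, we may assume that each active $y^i$ is asymptotically nonnegative and carried by $b_i$. Put $\theta_i=\theta(b_i)$. Then $\lim\Sigma y^i=c_i$ and $d_i=\kappa(\theta_i,1)c_i$.

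From now on, families are indexed by $(\alpha_0,\dots,\alpha_6)$. Here $\alpha_0$ is the index $n$ of $J_n$, and $\alpha_1,\dots,\alpha_6$ are copies of the index of $y$. For a family $h$ in $X$, let $h^{[k]}$ be its coordinatewise limit in the indices after $\alpha_k$. Put $h^{[-1]}=h^\circ$ and
$$\Delta_kh=h^{[k]}-h^{[k-1]},\qquad\mu_k(h)=\lim\Sigma\Delta_kh,\qquad e(h)=\|h^\circ\|_1+|\lim\Sigma h|.$$
Then $\tilde h=\sum_{k=0}^6\Delta_kh$ and $|\sum_k\mu_k(h)|\le e(h)$. If $h$ does not depend on $\alpha_k$, then $\Delta_kh=0$.

When the earlier indices are fixed, $\Delta_kh$ is null in $\alpha_k$. In computing limits we may therefore treat $\Delta_0h,\dots,\Delta_6h$ as supported on successive intervals of levels. In particular,
$$\begin{gathered}\lim\|\tilde h\|_1=\sum_k\lim\|\Delta_kh\|_1,\qquad\lim V_2(\tilde h)\ge2|\mu_k(h)|-e(h),\\ \lim(V_0+V_2)(\theta\tilde h)\ge2|\mu_k(\theta h)|.\end{gathered}\tag{2.6}$$
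Define
$$\chi_k(h)=(2+8\eta)\mu_k(h)+2\eta\mu_k(\theta h),\qquad\delta_k(h)=\lim\Big(\|(\Delta_kh)^+\|_1+\sum_{l\ne k}\|(\Delta_lh)^-\|_1\Big).$$
By (2.6), $\lim\|\tilde h\|_1\ge-2\mu_k(h)+2\delta_k(h)-e(h)$. Since $M_*\ge U_1=\|\cdot\|_1+2V_2$, Lemma 1(c) and (2.6) give
$$\lim N(h)\ge-\chi_k(h)+\delta_k(h)-2e(h).\tag{2.7}$$

For a probability vector $\pi=(\pi_1,\dots,\pi_6)$, put $y(\pi)=\sum_k\pi_ky_{\alpha_k}$. Although $T$ need not be affine, $J$ preserves the masses of these convex combinations.

**Lemma 6.** *Let $P=Jy(\pi)$ and let $i$ be active.*

(a) *For $1\le k\le6$, we have $\mu_k(P^i)=\pi_kc_i$ and $\mu_k(\theta P^i)=\theta_i\pi_kc_i$.*

(b) *Let $x\in C$ satisfy $\tau(x)\le d+\varepsilon$ and $\Theta(x)\le\varepsilon$, and let $P'=J\big(y(\pi)+\pi_6(x-y_{\alpha_6})\big)$. Then, for $1\le l\le5$,*
$$\mu_l(P'^i)\ge\pi_lc_i-O(\pi_6\varepsilon),\qquad\mu_l(\theta P'^i)\ge\theta_i\pi_lc_i-O(\pi_6\varepsilon).$$

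*Proof.* Fix $k\geq1$. Let $x$ be either as in (b), or equal to $y_{\alpha_{k'}}$ with $k'\ne k$; in the second case put $\varepsilon=0$. Let
$$P'=J\big(y(\pi)+\pi_k(x-y_{\alpha_k})\big).$$
This family does not depend on $\alpha_k$. Nonexpansiveness gives
$$\lim\|P'-P\|\le\pi_k(d+\varepsilon),\qquad\lim\|P-y_{\alpha_k}\|\le(1-\pi_k)d.$$
By (2.5) and the convexity of $\Theta$, for active $i$ we have $e(P'^i-P^i)=O(\pi_k\varepsilon)$ and $e(P^i-y^i_{\alpha_k})=0$. Also $\chi_k(y^i_{\alpha_k})=d_i$. Applying (2.7) to both differences and summing with the weights $\omega_i$, we get
$$\begin{aligned}\pi_kd+\sum_i\omega_i\delta_k(P^i-y^i_{\alpha_k})&\le\sum_i\omega_i\chi_k(P^i)\\&\le\pi_kd-\sum_i\omega_i\delta_k(P'^i-P^i)+O(\pi_k\varepsilon).\end{aligned}\tag{2.8}$$

First take $x=y_{\alpha_{k'}}$. Then all the terms $\delta_k$ in (2.8) vanish. Hence, asymptotically, $0\le\Delta_kP^i\le y^i_{\alpha_k}$ and $\Delta_0P^i\ge0$. In particular $\Delta_kP^i$ is asymptotically carried by $b_i$, so $\mu_k(\theta P^i)=\theta_i\mu_k(P^i)$. Now (2.8) reads
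$$\sum_i\omega_i\kappa(\theta_i,1)\mu_k(P^i)=\pi_kd.\tag{2.9}$$
By (2.5), $\sum_{k=0}^6\mu_k(P^i)=c_i$. Since $\mu_0(P^i)\ge0$, summing (2.9) over $k\ge1$ shows that $\mu_0(P^i)=0$.

The vanishing of $\delta_k(P'^i-P^i)$ also gives $\mu_l(P'^i)\ge\mu_l(P^i)$ for $l\ne k$. For $l\notin\{0,k,k'\}$, equation (2.9) for $P$ and for $P'$ forces equality. Thus $\mu_l(P^i)$ is unchanged when the whole weight at an index other than $l$ is transferred to another such index. Consequently $\mu_l(P^i)=\psi_l(\pi_l)$ for functions $\psi_l\ge0$ with
$$\psi_l(0)=0,\qquad\sum_l\psi_l(\pi_l)=c_i\quad\text{for all }\pi.$$
Using three indices, we find $\psi_k(a)+\psi_l(a')=\psi_k(a+a')$ whenever $k\ne l$ and $a+a'\le1$. So all $\psi_l$ are equal, additive and nonnegative, whence $\psi_l(a)=c_ia$. This proves (a).

Now take $k=6$ and $x$ as in (b). Then (2.8) gives $\delta_6(P'^i-P^i)=O(\pi_6\varepsilon)$. Since $0\le\theta\le1$, part (b) follows from (a). □

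*End of the proof of Theorem 4.* Fix $0<\varepsilon<1$. By Lemma 5 and Definition 2, there is a member $x$ of the family $y$ with the following properties:

- $\tau(x)\le d+\varepsilon$ and $\Theta(x)\le\varepsilon$;
- $\|x^i\|_1\le\varepsilon$ for inactive $i$;
- for active $i$, $\|x^i-c_iv^i\|_1\le\varepsilon$, where $v^i$ is a finitely supported probability vector on $b_i$. On its support, $\theta$ and all $\lambda_j$ are within $\varepsilon$ of their limits along $b_i$.

Let $j$ exceed all levels in these supports, and put $t=t_j$. Take $s>0$ so small that $2s\le\min\{\frac14,1-t-s\}$ and $s\le\operatorname{dist}(t,K)^2$. Consider
$$z=sx+t\,y_{\alpha_2}+(1-t-s)y_{\alpha_4},\qquad z'=\tfrac14y_{\alpha_1}+\tfrac12y_{\alpha_3}+\tfrac14y_{\alpha_5}.$$
We estimate both sides of $\lim\|Jz-Jz'\|\le\lim\|z-z'\|$.

*The left side.* Let $i$ be active and let $h=(Jz-Jz')^i$. By (2.5), $e(h)=O(s\varepsilon)$. By Lemma 6, $(\mu_1+\mu_3+\mu_5)(h)=-c_i$ and, up to errors $O(s\varepsilon)$,
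$$\mu_2(h)\ge tc_i,\qquad\mu_4(h)\ge(1-t-s)c_i,\qquad\mu_2(\theta h)\ge\theta_itc_i.$$
Up to errors of the same order, it follows that
$$\lim\|\tilde h\|_1\ge2c_i,\qquad\lim V_2(\tilde h)\ge2tc_i,$$
$$\lim V_4(\tilde h)\ge2(1-s)c_i,\qquad\lim(V_0+V_2)(\theta\tilde h)\ge2\theta_itc_i.$$
For $V_4$ we used the pattern which is positive exactly on the blocks $\Delta_2h$ and $\Delta_4h$. Since
$$M_*\ge U_t-D=(\tfrac32-t^2)\|\cdot\|_1+2tV_2+\tfrac12V_4,$$
Lemma 1(c) yields
$$\lim N\big((Jz-Jz')^i\big)\ge c_i\big(\kappa(\theta_i,t)-\eta s\big)-O(s\varepsilon).\tag{2.10}$$

*The right side.* For active $i$, with a limiting error of at most $s\varepsilon$ in $\|\cdot\|_1$, we may replace $(z-z')^i$ by
$$g=c_i\big(sv^i-\tfrac14v_1+tv_2-\tfrac12v_3+(1-t-s)v_4-\tfrac14v_5\big).$$
Here $v_1,\dots,v_5$ are successive probability vectors on $b_i$, supported on arbitrarily high levels and in particular beyond level $j$. We have $\Sigma g=0$ and $L(g)\le\|g\|_1=2c_i$. The partial sums of $g/c_i$ at the ends of the six blocks are
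$$s,\quad s-\tfrac14,\quad s+t-\tfrac14,\quad s+t-\tfrac34,\quad\tfrac14,\quad0.$$
Their oscillation is $t$, so $V_2(g)=2tc_i$. Likewise, $\lim(V_0+V_2)(\theta g)\le2\theta_itc_i+O(s\varepsilon)$.

A pattern with at most four sign changes has the wrong sign throughout one of the six alternating blocks. Hence $D_j(g)\ge c_is(1+\lambda_j(b_i)-\varepsilon)$. By Lemma 1(b) and (2.2), every term of $M(g)$ other than $W_j(g)$ is at most $B(g)\le c_i(4+2t^2-2s)$. Therefore
$$\lim N\big((z-z')^i\big)\le c_i\big(\kappa(\theta_i,t)-\eta s-\eta s\lambda_j(b_i)\big)+O(s\varepsilon).\tag{2.11}$$
For inactive $i$, the limit on the left is $O(s\varepsilon)$.

Compare the sums of the $p$-th powers in (2.10) and (2.11), divide by $s$, and let $s\downarrow0$. We get
$$\sum_{i\text{ active}}c_i^p\,\kappa(\theta_i,t_j)^{p-1}\lambda_j(b_i)\le O(\varepsilon)$$
for all large $j$, with a constant independent of $j$ and $\varepsilon$. Letting $\varepsilon\downarrow0$ gives (2.1), with arbitrary branches for the inactive indices. □

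### 2.4. Prescribing the exponents

*Proof of Theorem 3.* The implication (3) ⇒ (2) is trivial.

**(1) ⇒ (3).** Take $0<\eta\le\min\{1/14,\varepsilon/7\}$. As *colours* we use a symbol $*$ and the pairs $(n,k)$ with $n\ge2$, $A_n\neq\emptyset$ and $1\le k\le n$.

For $e\ge0$, consider the cone of nodes beginning with the word $1^e0$. Give each cone a single colour, so that every colour is used. Give the remaining nodes $1^e$ the colour $*$. Along each branch the colour is eventually constant, and we call it the colour of the branch. Let $\theta=1$ on the colours $(n,1)$ and $\theta=0$ elsewhere.

For nonempty $A_n$, choose a continuous surjection $G_n:\{0,1,2,\dots\}^{\mathbb N}\to A_n$. A node of colour $(n,1)$ can be written uniquely as
$$\nu=1^e0\,0^{k_1}1\cdots0^{k_l}1\,0^k\qquad(l\ge0).$$
Put $a(\nu)=G_n(k_1,\dots,k_l,0,0,\dots)$. Along each branch $b$ of colour $(n,1)$, these values converge to a point $a(b)\in A_n$. Every point of $A_n$ is obtained in this way.

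Let $(\xi_1,\xi_2,\xi_3)=(0.6,0.7,0.8)$ and
$$r_l=\frac{\kappa(1,\xi_l)}{\kappa(0,\xi_l)}=1+\frac{\eta\xi_l}{1+3\eta+\eta\xi_l^2}.$$
Then $1<r_1<r_2<r_3$. For each colour $(n,k)$ with $k\ge2$ and each $l\le3$, define a *test of type $l$* by
$$\lambda(\nu)=\begin{cases}r_l^{\,1-a(\nu)}&\text{on colour }(n,1),\\-1&\text{on colour }(n,k),\\0&\text{elsewhere.}\end{cases}$$
The indicator of the colour $*$ is one more test, of type $1$.

Let $(\lambda_j)$ list every test and its negative infinitely often. If $\lambda_j$ comes from a test of type $l$, put $t_j=\xi_l+10^{-j-1}$. Let $I_j$ have centre $t_j$ and radius $10^{-j-2}$. These data are admissible.

Since both signs occur infinitely often, (2.1) holds exactly when
$$\sum_ic_i^p\,\kappa(\theta(b_i),\xi_l)^{p-1}\lambda(b_i)=0$$
for each $l$ and each test $\lambda$ of type $l$. Discard the indices with $c_i=0$. The condition then says that no $b_i$ has colour $*$ and that
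$$\sum_{b_i\text{ of colour }(n,1)}c_i^p\,r_l^{\,p-a(b_i)}=\sum_{b_i\text{ of colour }(n,k)}c_i^p\qquad(2\le k\le n,\ l=1,2,3).\tag{2.12}$$

Suppose this holds. Some $b_i$ has a colour with first entry $n$, and (2.12) then forces all of $(n,1),\dots,(n,n)$ to occur. Hence $2\le n\le m$. Moreover, the function
$$x\longmapsto\sum_{b_i\text{ of colour }(n,1)}c_i^p\,\exp\big((p-a(b_i))x\big)$$
takes the same value at the three points $\log r_l$. It is therefore not strictly convex, so all the exponents $p-a(b_i)$ vanish. Thus $p\in A_n\subseteq A_m$.

Conversely, let $p\in A_m$. Take $c_i=1$ and branches $b_i$ of colour $(m,i)$, with $a(b_1)=p$. Then (2.12) holds.

Theorem 4 now gives $F_m(X)=A_m$ for all $m\ge2$. Its case $m=1$ shows that $X$ has fpp(ne).

**(2) ⇒ (1).** The sets $F_m(X)$ increase because $X_p^m$ embeds isometrically in $X_p^{m+1}$. We claim that $X_p^m$ fails fpp(ne) if and only if there are a bounded sequence $(x_n)$ in $X^m$ and maps $f:\mathbb N\to\mathbb N$, $g:\mathbb N^2\to\mathbb N$ such that:

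- $x_{g(n,k)}=\frac12(x_n+x_k)$ and $\|x_{f(n)}-x_{f(k)}\|\le\|x_n-x_k\|$ for all $n,k$;
- for every $n$, the smallest subset of $\mathbb N$ containing $n$ and closed under $f$ and $g$ contains some $k$ with $\|x_k-x_n\|>1$.

These are Borel conditions on the point $(p,(x_n),f,g)$ of a Polish space. So the claim implies that $F_m(X)$ is analytic.

Given such data, $x_n\mapsto x_{f(n)}$ extends to a nonexpansive self-map of the closure of $\{x_n\}$, which is convex. If $z$ were a fixed point, then $\{k:\|x_k-z\|\le\frac12\}$ would be nonempty and closed under $f$ and $g$. This contradicts the second condition.

Conversely, let $T$ be a fixed point free nonexpansive self-map of a nonempty closed bounded convex set. As in [17], there is a nonempty closed convex invariant set $C'$ whose nonempty closed convex invariant subsets have diameters bounded away from zero. Otherwise Cantor's intersection theorem would produce a fixed point. Rescale so that these diameters exceed $2$. Any nonempty countable subset of $C'$ closed under $T$ and midpoints then provides the required data. □

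### 2.5. Some remarks and examples

**Corollary 1.** *Let $X$ be as in Theorem 3(3). For $m\ge1$ and $1\le p<\infty$, the space $X_p^m$ contains no ai copy of $\ell^1$ and has none of the properties AAI1, AAI2 and AAI3.*

*Proof.* Suppose that $(x_n)$ and $(\varepsilon_n)$ satisfy Definition 1 in $X_p^m$. We may assume that $N(x_n^i)\to a_i$ for each $i$. For each sequence of signs $(s_n)$, the Hahn–Banach theorem gives $f=(f_i)$ in the dual ball with $s_nf(x_n)\ge1-\varepsilon_n$. Then $\sum_i\|f_i\|a_i=1$ and
$$\sum_i\big(\|f_i\|N(x^i_n)-s_nf_i(x^i_n)\big)\le\varepsilon_n,$$
where every summand is nonnegative. Choose $i$ with $\|f_i\|a_i\ge1/m$. The functional $g=f_i/\|f_i\|$ satisfies $s_ng(x_n^i)\ge N(x_n^i)-m\varepsilon_n$ for all $n$.

For each $i$ with $a_i>0$, the sign sequences admitting such a $g$ in the dual ball of $X$ form a closed set. These finitely many sets cover $\{-1,1\}^{\mathbb N}$, so one of them has nonempty interior. For that $i$, a tail of $(x_n^i/N(x_n^i))$ spans an ai copy of $\ell^1$ in $X$. This contradicts Theorem 1. Theorem 2 gives the remaining assertion. □

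*Example 1.* Fix $p_0\in[1,\infty)$ and take $A_m=\{p_0\}$ for all $m$. Let $b_1,b_2$ have colours $(2,1),(2,2)$, and put $N_i(u)=N(\iota_iu)$. Both are equivalent norms on $\ell^1$ with fpp(ne). For $1\le p<\infty$,
$$\big(\ell^1,(N_1^p+N_2^p)^{1/p}\big)\text{ fails fpp(ne)}\iff p=p_0.$$
Indeed, this space embeds isometrically in $X_p^2$, and for $p=p_0$ it is, up to scaling, the space of Subsection 2.2.

The choices $p_0=1$ and $p_0=2$ show that the two ways of combining norms in AAI2 and AAI3, which are interchangeable in [6], are independent for fpp(ne) when the norms are arbitrary. The choice $p_0=1$ also shows that the equivalent norms on $\ell^1$ with fpp(ne) do not form a convex set.

*Example 2.* Given $n\ge1$, take $A_m=\emptyset$ for $m\le n$ and $A_m=[1,\infty)$ for $m>n$. Then $X_p^n$ has fpp(ne) for every finite $p$, while $X_p^{n+1}$ has it for none. Other choices make $X\oplus_pX$ fail fpp(ne) exactly for rational $p$, exactly for irrational $p$, or on a set of exponents which is not Borel.

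*Remark 1.* The failures in our examples are witnessed by affine mappings, whereas the positive statements hold for all nonexpansive mappings. We make no claim for $p=\infty$, since Subsection 2.3 uses the strict monotonicity of the $\ell^p$-norm.

## References

[1] J. M. Álvaro, P. Cembranos, and J. Mendoza, "Renormings of $c_0$ and the fixed point property." *J. Math. Anal. Appl.*, vol. 454, pp. 1106–1113, 2017.

[2] C. S. Barroso, "Remarks on the FPP in Banach spaces with unconditional Schauder basis." arXiv:2302.11287.

[3] C. S. Barroso, "A renorming of $c_0$ with the fixed point property." arXiv:2612.25339.

[4] L. P. Belluce, W. A. Kirk, and E. F. Steiner, "Normal structure in Banach spaces." *Pacific J. Math.*, vol. 26, pp. 433–440, 1968.

[5] J. M. Borwein and D. Preiss, "A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions." *Trans. Amer. Math. Soc.*, vol. 303, pp. 517–527, 1987.

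[6] S. Das, V. Nezir, and A. Güven, "New asymptotically isometric properties that imply the failure of the fixed point property in copies of $\ell^1$." *Miskolc Math. Notes*, vol. 26, no. 1, pp. 181–193, 2025.

[7] T. Domínguez Benavides, M. Japón, and P. K. Lin, "Projection schemes and the fixed point property in nonreflexive Banach spaces." arXiv:2610.10928.

[8] P. N. Dowling, W. B. Johnson, C. J. Lennard, and B. Turett, "The optimality of James's distortion theorems." *Proc. Amer. Math. Soc.*, vol. 125, pp. 167–174, 1997.

[9] P. N. Dowling and C. J. Lennard, "Every nonreflexive subspace of $L_1[0,1]$ fails the fixed point property." *Proc. Amer. Math. Soc.*, vol. 125, pp. 443–446, 1997.

[10] P. N. Dowling, P. K. Lin, and B. Turett, "Direct sums of renormings of $\ell^1$ and the fixed point property." *Nonlinear Anal.*, vol. 73, pp. 591–599, 2010.

[11] V. P. Fonf, M. Lin, and P. Wojtaszczyk, "Ergodic characterizations of reflexivity of Banach spaces." *J. Funct. Anal.*, vol. 187, pp. 146–162, 2001.

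[12] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*. Cambridge University Press, 1990.

[13] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[14] T. Landes, "Permanence properties of normal structure." *Pacific J. Math.*, vol. 110, pp. 125–143, 1984.

[15] T. Landes, "Normal structure and the sum-property." *Pacific J. Math.*, vol. 123, pp. 127–147, 1986.

[16] P. K. Lin, "Unconditional bases and fixed points of nonexpansive mappings." *Pacific J. Math.*, vol. 116, pp. 69–76, 1985.

[17] P. K. Lin, "There is an equivalent norm on $\ell_1$ that has the fixed point property." *Nonlinear Anal.*, vol. 68, pp. 2303–2308, 2008.

[18] OpenAI, "Fixed points of nonexpansive maps in reflexive Banach spaces." Preprint, 2026, github.com/openai/math.

[19] S. Prus and A. Wiśnicki, "On the fixed point property in direct sums of Banach spaces with strictly monotone norms." arXiv:0706.0915.

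[20] A. Wiśnicki, "On the fixed points of nonexpansive mappings in direct sums of Banach spaces." arXiv:1111.6965.
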